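# Fast LapSum Without Tail Bounds: A Short Proof of Expected Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast LapSum computes a differentiable top-$k$ mask of total mass exactly $k$ by bracketing its threshold with a random sample and doubling the margin after each miss. Its main guarantee is that, for regular scores, the expected running time is $\mathcal O(n)$ and the brackets contain $\mathcal O(n^{2/3})$ scores in expectation. The original proof uses Bernstein's inequality, a product of failure probabilities, two series, and a separate estimate for the full-sort fallback. We replace these steps with one first-moment inequality: if the initial margin is $z_0$, the sum of all margins used has expectation at most $z_0+4$. Every cost, including the fallback, can be charged to this sum. The proof concerns the same algorithm, gives all the original conclusions, and needs a weaker density hypothesis.

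## 1 Introduction

Models that route tokens or prune parameters must choose $k$ of $n$ candidates, and training them calls for a differentiable version of that choice. Given scores $r\in\mathbb R^n$, a budget $k\in(0,n)$ and a temperature $t>0$, LapSum (Struski et al., 2025) uses the mask

$$
p_i=\sigma\!\left(\frac{r_i-b}{t}\right),\qquad \sum_{i=1}^n p_i=k, \tag{1}
$$

where $\sigma$ is the Laplace distribution function. Sorting the scores gives the threshold $b$ in time $\mathcal O(n\log n)$.

Fast LapSum (Antczak et al., 2026) sorts only the scores in a sampled bracket around $b$. The main theoretical result of that paper, its Proposition 3, states that the version with independent retries runs in expected linear time. We reprove it as Theorem 1.

The idea is to estimate the sum of the margins directly. A margin is doubled only if the standardized sampling error is at least as large as that margin. Doubled margins form a geometric sequence, so their expected sum is controlled by the mean of that error, which is at most one.

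The contributions are as follows:

- **One estimate for all retries.** The expected total margin is at most $z_0+4$ for every score vector. No tail inequality is used.
- **No probability estimate for the fallback.** When the full sort is invoked, the margin is already large enough to pay for it.
- **A local density hypothesis.** Regularity is needed only in a fixed neighbourhood of $b$, and brackets may leave that neighbourhood.

Section 4 states the theorem. Appendix A checks the algebra of the exact solve, and Appendix B contains the runtime proof.

## 2 Related Work

**Differentiable Top-$k$.** The operator and its closed-form inverse are due to Struski et al. (2025). The bracketed algorithm, its runtime guarantee, and the comparison between a bracket's probability mass and its number of scores are due to Antczak et al. (2026). Theirs is the only earlier proof of the guarantee that we know. LapMerge (Trędowicz et al., 2026) cites it for an expected-linear routing step.

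**Selection by Sampling.** Binomial coverage of a quantile by two order statistics is classical (David and Nagaraja, 2003). Floyd and Rivest (1975) used sampled brackets for selection. The analysis of LazySelect by Chebyshev's inequality (Motwani and Raghavan, 1995) already shows that low moments suffice when every attempt has the same margin. Prof-K (Dziarmaga et al., 2026) likewise retries with unchanged parameters. In Fast LapSum the brackets grow, so counting attempts is not enough.

**Doubling and Breakpoint Search.** Our factor $4$ is the familiar one from the doubling strategy in online bidding (Chrobak and Kenyon-Mathieu, 2006). We apply that argument with the sampling error as the unknown target. Appendix C uses the standard median search over breakpoints developed for quadratic knapsack problems (Brucker, 1984; Kiwiel, 2008).

## 3 Background: The Threshold as a Quantile

Let $\sigma(u)=\frac12e^u$ for $u\le0$ and $\sigma(u)=1-\frac12e^{-u}$ for $u\ge0$. The budget curve is

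$$
\Psi(x)=\sum_{i=1}^n\sigma\!\left(\frac{r_i-x}{t}\right).
$$

Let $Y$ be a uniformly chosen score plus independent $\mathrm{Laplace}(0,t)$ noise. It has an everywhere positive density $f_Y$, and its distribution function is $F=1-\Psi/n$. Hence $\Psi(b)=k$ has exactly one solution, characterized by

$$
F(b)=q,\qquad q=\frac{n-k}{n}.
$$

We assume $n\ge2$. Real arithmetic, comparisons, elementary functions, and a draw of $Y$ each have unit cost.

## 4 The Retry Solver: Algorithm and Guarantees

### 4.1 Bracketing, Certification, and Fallback

Fix $z_0>0$, and put $K=\lceil n^{2/3}\rceil$ and $v=\sqrt{Kq(1-q)}$. The following is the algorithm analyzed by Antczak et al. (2026).

**Algorithm 1.** For attempts $\tau=0,1,2,\dots$:

1. Set the margin $z_\tau=2^\tau z_0$ and the indices $j=\lfloor Kq-z_\tau v\rfloor$ and $l=\lceil Kq+z_\tau v\rceil$.
2. *Fallback.* If $j<1$ or $l>K$, take the whole line as the bracket, set $M_\tau=\{1,\dots,n\}$, and go to step 5.
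3. *Sampling.* Draw $K$ noised scores and sort them as $y_{(1)}\le\dots\le y_{(K)}$. Set $a_L=y_{(j)}$ and $a_R=y_{(l)}$.
4. *Certification.* In one pass, collect the middle set $M_\tau=\{i:a_L\le r_i<a_R\}$ and test whether $\Psi(a_R)\le k\le\Psi(a_L)$. If the test fails, start the next attempt.
5. *Exact solve.* Sort the scores in $M_\tau$, compute $b$ as in Appendix A, and return the mask (1).

### 4.2 What Is Guaranteed

Define the *spread* of a sampled bracket $[a_L,a_R)$ by

$$
D=|F(a_L)-q|+|F(a_R)-q|.
$$

Let $T$ be the running time, and let $S=\sum_\tau|M_\tau|$, summed over the attempts made. A fallback contributes $n$ to $S$.

**Theorem 1 (Expected linear time).** *For every input and every sequence of samples, Algorithm 1 returns the exact mask in time $\mathcal O(n\log n)$. Suppose in addition that the following hold with positive constants $c_1,c_3,\delta,\eta$:*

- *(H1) each sample consists of i.i.d. copies of $Y$, independent of earlier samples;*
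- *(H2) $f_Y\ge c_1$ on a set $\mathcal N$ that contains every sampled bracket with $D\le\eta$;*
- *(H3) every interval $I\subseteq\mathcal N$ contains at most $c_3(n|I|+1)$ scores;*
- *(H4) $\delta\le q\le1-\delta$.*

*Then $\mathbb E T=\mathcal O(n)$ and $\mathbb E S=\mathcal O(n^{2/3})$, with implied constants depending only on $z_0,c_1,c_3,\delta,\eta$.*

The original hypothesis (H2) requires $\mathcal N$ to contain all sampled brackets. Since $D<2$ always, the original proposition is the case $\eta=2$.

## 5 Comparison: What the Total Margin Replaces

Let $Z=\sum_\tau z_\tau$, summed over the attempts made. The proof consists of three inequalities:

$$
\mathbb EZ\le z_0+4,\qquad
\mathbb ES=\mathcal O(n^{2/3}\,\mathbb EZ),\qquad
T=\mathcal O(nZ+S\log n).
$$

| Step | Antczak et al. (2026) | This paper |
|---|---|---|
| Missed bracket | Bernstein's inequality, uniformly over attempts | A standardized error has mean absolute value at most $1$ |
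| Retries | Product of failure bounds, then two series | One geometric sum |
| Middle set | Means of order statistics, with (H2) and (H3) | The same comparison, with variances added only to allow the weaker (H2) |
| Fallback | Probability bounded by $e^{-\Omega(K)}$ | Charged to its margin like any other attempt |

## 6 Conclusion

The runtime guarantee of Fast LapSum follows from the doubling rule and elementary moments. All costs are linear in the total margin, whose expectation is bounded on every input. Regularity of the scores enters only when a margin is converted into a number of scores.

### 6.1 Limitations

Like the original result, Theorem 1 assumes exact arithmetic, and its expectation bounds do not cover the systematic sampler used on GPUs. Bernstein's inequality or the exact binomial law remains the appropriate tool for showing that a single attempt fails with very small probability.

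## Appendix

## A Solving the Budget Equation in a Bracket

This computation comes from Struski et al. (2025) and Antczak et al. (2026). We omit their rescaling of the coefficients, which serves numerical stability.

**Lemma 1.** *Suppose $a_L\le b\le a_R$, with infinite endpoints allowed, and let $m$ scores lie in $[a_L,a_R)$. Then $b$ can be computed in time $\mathcal O(n+m\log n)$.*

*Proof.* Sort these $m$ scores. They cut the bracket into at most $m+1$ intervals. On each of them, endpoints included, a fixed set $P$ of indices has $r_i\ge x$ and the others have $r_i\le x$. There

$$
\Psi(x)=|P|-Ae^{x/t}+Be^{-x/t},\qquad
A=\tfrac12\sum_{i\in P}e^{-r_i/t},\quad
B=\tfrac12\sum_{i\notin P}e^{r_i/t}. \tag{2}
$$

One pass gives the coefficients on the first interval, and crossing a score updates them in constant time. Evaluating (2) at the cut points identifies the interval containing $b$. On it, $\Psi(x)=k$ is an equation of degree at most two in $e^{x/t}$. Its positive root is unique because the expression in (2) is strictly decreasing. ∎

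## B The Probabilistic Bracket: Total Margin and Runtime

Write $R_\tau$ for the event that attempt $\tau$ is made, whether it samples or falls back. Thus $\mathbb EZ=\sum_\tau z_\tau\Pr(R_\tau)$.

### The Total Margin Has Bounded Mean

**Lemma 2.** *Under (H1), $\mathbb EZ\le z_0+4$.*

*Proof.* In a sample of size $K$, the number $C$ of values at most $b$ is $\mathrm{Binomial}(K,q)$, and

$$
y_{(j)}\le b<y_{(l)}\iff j\le C<l. \tag{3}
$$

Let $X=|C-Kq|/v$. Its law is the same at every attempt, and $\mathbb EX\le(\mathbb EX^2)^{1/2}=1$. If $X<z_\tau$, then $j<C<l$, so the bracket is accepted by (3). A fallback also ends the run. Hence $\Pr(R_{\tau+1})\le\Pr(X\ge z_\tau)$, and

$$
\mathbb EZ\le z_0+\sum_{\tau\ge0}2z_\tau\Pr(X\ge z_\tau)
=z_0+2\,\mathbb E\sum_{\tau:\,z_\tau\le X}z_\tau
\le z_0+4\,\mathbb EX\le z_0+4,
$$

because a finite doubling sequence sums to at most twice its last term. ∎

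Taking probabilities in (3) also gives the classical coverage identity stated as Theorem 1 in Antczak et al. (2026).

### Each Middle Set Is Paid For by Its Margin

We use one textbook fact (David and Nagaraja, 2003). For an i.i.d. sample of size $K$ with continuous distribution function $F$, the variable $F(y_{(i)})$ is $\mathrm{Beta}(i,K+1-i)$. Its mean is $\mu=i/(K+1)$, and its variance is $\mu(1-\mu)/(K+2)\le1/(4K)$.

**Lemma 3.** *Under (H1)–(H4), there is a constant $c_4$ such that $\mathbb E\big[|M_\tau|\bigm| R_\tau\big]\le c_4z_\tau n^{2/3}$ whenever $\Pr(R_\tau)>0$.*

*Proof.* Put $w=(z_\tau+5)/\sqrt K$. Since $z_\tau\ge z_0$ and $n/\sqrt K\le n^{2/3}$, it suffices to prove the bound $\mathcal O(nw+1)$. Note that $v\le\sqrt K/2$.

If the attempt falls back, then $j<1$ or $l>K$. By (H4), $\delta K\le z_\tau v+1\le Kw$. Therefore $|M_\tau|=n\le nw/\delta$.

Otherwise the attempt samples, and by (H1) its sample is i.i.d. conditionally on $R_\tau$. When $D\le\eta$, (H2) gives $c_1(a_R-a_L)\le F(a_R)-F(a_L)\le D$, and (H3) gives $|M_\tau|\le c_3(nD/c_1+1)$. When $D>\eta$, we have $|M_\tau|\le n\le nD/\eta$. Thus $|M_\tau|=\mathcal O(nD+1)$ in both cases.

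Finally, for $i\in\{j,l\}$ we have $|i-(K+1)q|\le z_\tau v+2$. Bounding the mean absolute error by the bias plus the standard deviation gives

$$
\mathbb E\,|F(y_{(i)})-q|\le\frac{z_\tau v+2}{K+1}+\frac1{2\sqrt K}\le\frac w2 .
$$

Hence $\mathbb ED\le w$, as required. ∎

### Expected Linear Runtime

*Proof of Theorem 1.* Since $\Psi$ is strictly decreasing, certification succeeds exactly when $a_L\le b\le a_R$. Lemma 1 therefore shows that the output is exact, after either certification or fallback.

Steps 1–4 cost $\mathcal O(n+K\log K)=\mathcal O(n)$ per attempt, and step 5 runs once. An attempt that samples has $z_\tau v\le Kq$ and $z_\tau v\le K(1-q)$. Multiplying these inequalities gives $z_\tau^2\le K$. There are thus $\mathcal O(\log n)$ attempts, and $T=\mathcal O(n\log n)$ in every run.

Now assume (H1)–(H4). Lemmas 3 and 2 give

$$
\mathbb ES\le c_4n^{2/3}\sum_{\tau\ge0}z_\tau\Pr(R_\tau)\le c_4(z_0+4)\,n^{2/3}.
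$$

The number of attempts is at most $Z/z_0$, so $T=\mathcal O(nZ+S\log n)$. Taking expectations yields $\mathbb ET=\mathcal O(n+n^{2/3}\log n)=\mathcal O(n)$. ∎

**Scope of the hypotheses.** The parameter $\eta$ resolves a difficulty in the literal reading of the original (H2). The density $f_Y$ is positive everywhere and tends to zero at infinity. With positive probability, an entire sample therefore lands where $f_Y<c_1$, so no admissible $\mathcal N$ contains every possible bracket.

Our (H2) holds as soon as $f_Y\ge c_1$ on $\mathcal N=[b-\rho,b+\rho]$ for a fixed $\rho>0$. Indeed, every $x\notin\mathcal N$ then has $|F(x)-q|>c_1\rho$, so we may take $\eta=c_1\rho$. For example, $r_i=i/n$, $t=1$ and $k=n/2$ satisfy (H2)–(H4) with $\rho=c_3=1$, $c_1=e^{-2}/2$ and $\delta=1/2$.

## C Two Consequences of the Interval Formula

Neither result below is used in Theorem 1. The first recovers Proposition 1 of Antczak et al. (2026), with a rate. Convergence of the mask was already shown by Struski et al. (2025).

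**Proposition 1 (Zero-temperature limit).** *Let $r_{(1)}>\dots>r_{(n)}$ be the ordered scores, let $k\in\{1,\dots,n-1\}$, and put $c=\frac12(r_{(k)}+r_{(k+1)})$. If $t\log n\le r_{(k)}-r_{(k+1)}$, then $|b-c|\le\frac t2\log n$. Consequently $b\to c$ and $p_i\to\mathbf 1[r_i>c]$ as $t\to0^+$.*

*Proof.* On $[r_{(k+1)},r_{(k)}]$, formula (2) holds with $|P|=k$, $2A=\alpha e^{-r_{(k)}/t}$ and $2B=\beta e^{r_{(k+1)}/t}$, where $1\le\alpha,\beta\le n$. The expression equals $k$ at $x=c+\frac t2\log(\beta/\alpha)$. This point lies within $\frac t2\log n$ of $c$, hence in the interval, so it is $b$. No score equals $c$, so $(r_i-b)/t$ tends to $+\infty$ or $-\infty$ according to the sign of $r_i-c$. ∎

The second shows that the hypotheses and the randomness can all be dropped if one is free to change the algorithm. It uses the theorem of Blum et al. (1973) that a median of $m$ numbers can be found in worst-case time $\mathcal O(m)$. We make no claim about its speed on a GPU.

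**Proposition 2 (Deterministic linear time).** *For all $r\in\mathbb R^n$, $k\in(0,n)$ and $t>0$, the threshold can be computed in worst-case time $\mathcal O(n)$.*

*Proof.* Maintain an interval $J\ni b$ and a list of unresolved scores. Store the total contribution of the other scores to $\Psi$ on $J$ in the form $h-Ae^{x/t}+Be^{-x/t}$. Initially $J=\mathbb R$ and every score is unresolved.

Find a median $u$ of the list and evaluate $\Psi(u)$, both in time linear in the length of the list. If $\Psi(u)\ge k$, replace $J$ by $J\cap[u,\infty)$ and remove the scores at most $u$. Otherwise replace $J$ by $J\cap(-\infty,u]$ and remove the scores at least $u$. Each removed score stays on one branch of $\sigma$ throughout the new $J$, so it can be absorbed into $h,A,B$ as in (2). The remaining scores lie in $J$, so the stored form is valid at the next median.

Each round removes at least half of the list, giving total cost $\mathcal O(n)$. When the list is empty, solve $h-Ae^{b/t}+Be^{-b/t}=k$ as in Lemma 1. ∎
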